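# A short proof of linear and r-step superlinear convergence of descent methods for restricted strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schöpfer showed that quasi-Newton and restarted conjugate gradient methods converge linearly for restricted strongly convex functions, and that CG_DESCENT converges $r$-step superlinearly if $r$ is at least the rank of the Hessian at the limit. We give a short, self-contained proof of these results. The main simplification concerns the superlinear rate. Linear and nonlinear CG steps are both values of one homogeneous rational map, so a single Lipschitz estimate replaces the analysis of approximate orthogonality and conjugacy. The same proof gives $r$-step quadratic convergence without uniqueness of the minimizer, replaces the rank by the number of distinct nonzero eigenvalues, and applies to other CG parameters.

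**Key words.** restricted strong convexity, linear convergence, superlinear convergence, conjugate gradient, BFGS

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction

Suppose that a convex function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and attains its minimum $f_{min}$ on a set $X_f\neq\emptyset$. We write $g_k:=\nabla f(x_k)$ and study the iteration
$$x_{k+1}=x_k+t_kd_k,\qquad t_k>0. \tag{1.1}$$
The directions come from a quasi-Newton method with symmetric positive definite matrices $B_k$,
$$d_k=-B_k^{-1}g_k, \tag{1.2}$$
or from a conjugate gradient (CG) method restarted every $r$ steps,
$$d_k=\begin{cases}-g_k&\text{if } k\in\{0,r,2r,\dots\},\\ -g_k+\beta_kd_{k-1}&\text{otherwise.}\end{cases} \tag{1.3}$$

Schöpfer [17] proved that the classical rates of these methods persist when strong convexity is weakened to restricted strong convexity [19]. His analysis culminates in Theorem 3.16 of [17], which we regard as the main theorem: the method CG_DESCENT of Hager and Zhang [7] converges $r$-step superlinearly even if the Hessian at the limit is singular. We prove this theorem from first principles. We also prove the linear rates of [17, Theorems 3.4, 3.7, 3.12–3.14 and Corollary 3.9]. No result of [17] is assumed, and theorem numbers refer to its preprint version.

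The only earlier proof of the superlinear theorem known to us is the original one, which follows McCormick and Ritter [12]. It first derives asymptotic expansions of $t_k$ and $\beta_k$. It then propagates three families of weighted estimates, for $\langle g_i,d_j\rangle$, $\langle g_i,g_j\rangle$ and $\langle d_i,\hat Hd_j\rangle$, through a simultaneous induction, where $\hat H$ is the limiting Hessian. Finally it obtains a contradiction from a limiting orthonormal basis.

Our proof needs none of these steps. Eliminating $t_k$ shows that a nonlinear CG step is *exactly* a value of a fixed rational map, whose parameters are an averaged Hessian and the relative line search error. At the parameter values $(\hat H,0)$ this map is a step of linear CG. Homogeneity provides one Lipschitz constant at all scales. Hence the nonlinear method follows linear CG until its own gradient is as small as the deviation between the two. This must happen, because linear CG terminates.

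The idea of comparing nonlinear with linear CG goes back to Cohen [4]. Stoer [18] and Baptist and Stoer [2] developed it into a general theory; see also [11] for inexact line searches and [10, Appendix B] for an outlined argument with the Hager–Zhang parameter. These works concern $n$ steps and nonsingular Hessians. For singular Hessians, Rebjock and Boumal [16] use the fact that the gradient almost lies in the span of the dominant eigenvectors to analyse linear CG inside a trust region method. We use a form of this fact too. Our contribution is to reduce the comparison to one homogeneous map, which handles the nonlinearity, the inexact line search and the singular Hessian together.

The linear rates rest on known ideas, which we only streamline. Lemma 3.2 is the standard argument going back to Polyak [15], and the induction over a restart cycle comes from [17]. For BFGS we use the potential of Byrd and Nocedal [3] and essentially the one-step inequality of Ding, Jin, Yang and Zhou [6], but avoid the arithmetic-geometric mean estimates of [6, 17].

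Section 2 contains the one consequence of restricted strong convexity that we need, and section 3 contains the convergence proofs. The main result, Theorem 3.8, does not depend on subsection 3.1.

## 2. Restricted strong convexity

We use the Euclidean norm for vectors and the spectral norm for matrices. A convex function with $L$-Lipschitz gradient satisfies, for all $x,y$ (see [13, Theorem 2.1.5]),
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2, \tag{2.1}$$
$$\|\nabla f(y)-\nabla f(x)\|^2\le L\,\langle\nabla f(y)-\nabla f(x),y-x\rangle. \tag{2.2}$$
Let $P$ denote the orthogonal projection onto $X_f$.

**Definition 2.1.** The function $f$ is *restricted strongly convex* on a set $C\supset X_f$ with constant $\nu>0$ if
$$\langle\nabla f(x),x-P(x)\rangle\ge\nu\|x-P(x)\|^2\quad\text{for all }x\in C. \tag{2.3}$$

**Lemma 2.2.** *Under (2.3), every $x\in C$ satisfies*
$$\nu^2\operatorname{dist}(x,X_f)^2\le\|\nabla f(x)\|^2\le2L\,(f(x)-f_{min})\le L^2\operatorname{dist}(x,X_f)^2 .$$

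*Proof.* The first inequality follows from (2.3) by Cauchy–Schwarz. For the second, put $y=x-\nabla f(x)/L$ in (2.1). For the third, use (2.1) with base point $P(x)$. □

## 3. Linearly convergent descent methods

**Assumption 3.1.** In addition to the properties stated in section 1, $f$ satisfies (2.3) on $C=\{x\mid f(x)\le f(x_0)\}$.

We suppose that $g_k\ne0$ for all $k$. Otherwise the method stops at a minimizer, and the linear estimates below hold up to that point. Put
$$\Delta_k:=f(x_k)-f_{min},\quad p_k:=-\langle g_k,d_k\rangle,\quad s_k:=t_kd_k,\quad y_k:=g_{k+1}-g_k .$$
We write $a\lesssim b$ if $a\le Kb$ with a constant $K$ independent of the iteration indices.

For a descent direction, that is, for $p_k>0$, let $t_k^*:=p_k/(L\|d_k\|^2)$. The line searches are those of [17].

**(LS1) Explicit value.** $t_k=\kappa t_k^*$ with fixed $\kappa\in(0,2)$.

**(LS2) Wolfe conditions.** With fixed $0<\alpha<\sigma<1$,
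$$\Delta_k-\Delta_{k+1}\ge\alpha t_kp_k, \tag{3.1}$$
$$\langle d_k,y_k\rangle\ge(1-\sigma)p_k. \tag{3.2}$$

**(LS3) Backtracking.** Fix $\alpha\in(0,1)$ and $0<\tau_1<\tau_2<1$. Starting from $t=1$, replace $t$ by a number in $[\tau_1t,\tau_2t]$ until (3.1) holds.

**(LS4) Exact line search.** Assume that $f(x_k+td_k)$ has a minimizer $\hat t_k$. Take $t_k=\hat t_k$ in (LS4a), and $t_k=\min\{\hat t_k,t_{max}\}$ with fixed $t_{max}>1$ in (LS4b).

By (2.1),
$$f(x_k)-f(x_k+td_k)\ge t\,p_k\Big(1-\frac t{2t_k^*}\Big), \tag{3.3}$$
so (LS1) satisfies (3.1) with $\alpha=1-\kappa/2$. Thus all the line searches decrease $f$. As long as descent directions are used, Lemma 2.2 therefore gives
$$\|g_k\|^2\lesssim\Delta_k\lesssim\|g_k\|^2\qquad\text{and}\qquad\|g_j\|\lesssim\|g_k\|\quad(j\ge k). \tag{3.4}$$

**Lemma 3.2.** *Suppose that*
$$\|d_k\|\lesssim\|g_k\|\qquad\text{and}\qquad p_k\gtrsim\|g_k\|^2. \tag{3.5}$$
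*Then for each of (LS1)–(LS4) there is $q\in(0,1)$ with*
$$\Delta_{k+1}\le q\Delta_k,\qquad\operatorname{dist}(x_k,X_f)\lesssim q^{k/2}. \tag{3.6}$$
*Except possibly for (LS4a), we also have $t_k\lesssim1$, the iterates converge to some $\hat x\in X_f$, and*
$$\|x_j-\hat x\|\lesssim\|g_k\|\lesssim q^{k/2}\qquad(j\ge k). \tag{3.7}$$

*Proof.* By (3.5), $t_k^*\gtrsim1$. Hence $t_k\gtrsim1$ for (LS1). The same holds for (LS2), since $(1-\sigma)p_k\le\langle d_k,y_k\rangle\le Lt_k\|d_k\|^2$. It holds for (LS3) because, by (3.3), no trial value $t\le2(1-\alpha)t_k^*$ is rejected. The steps (LS4) decrease $f$ at least as much as $t=\min\{1,t_k^*\}$ does. So (3.1) or (3.3) gives $\Delta_k-\Delta_{k+1}\gtrsim p_k\gtrsim\Delta_k$ in all cases. With Lemma 2.2 this proves (3.6).

For (LS1)–(LS3) we have $\alpha t_kp_k\le\Delta_k\lesssim p_k$, so $t_k\lesssim1$. For (LS4b) this holds by definition. Consequently $\|s_i\|\lesssim\sqrt{\Delta_i}\lesssim q^{(i-k)/2}\|g_k\|$ for $i\ge k$. Summing over $i\ge j$ proves convergence and (3.7). □

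### 3.1. Quasi-Newton methods

**Theorem 3.3.** *If $\|B_k\|,\|B_k^{-1}\|\le M$ in (1.2), then the conclusions of Lemma 3.2 hold.*

*Proof.* We have $\|d_k\|\le M\|g_k\|$ and $p_k\ge\|g_k\|^2/M$. □

For symmetric positive definite $B$ and $\langle v,s\rangle>0$, the BFGS update
$$B^+=B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{vv^T}{\langle v,s\rangle} \tag{3.8}$$
is positive definite, and $\det B^+=\det B\cdot\langle v,s\rangle/\langle s,Bs\rangle$; see [14, Chapter 6]. Hence the potential $\psi(B):=\operatorname{tr}B-\ln\det B>0$ satisfies
$$\psi(B^+)-\psi(B)=\frac{\|v\|^2}{\langle v,s\rangle}-\frac{\|Bs\|^2}{\langle s,Bs\rangle}-\ln\frac{\langle v,s\rangle}{\langle s,Bs\rangle}. \tag{3.9}$$
The BFGS method takes $B_{k+1}=B_k^+$ with $s=s_k$ and $v=y_k$.

**Theorem 3.4.** *For the BFGS method with (LS2) and any symmetric positive definite $B_0$, there is $q\in(0,1)$ with $\Delta_k\le q^k\Delta_0$ and $\operatorname{dist}(x_k,X_f)\lesssim q^{k/2}$.*

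*Proof.* Let $w_k:=1-\Delta_{k+1}/\Delta_k\in(0,1)$. By (3.1) and (3.4), $t_kp_k\lesssim w_k\|g_k\|^2$. In (3.9), bound the first term by (2.2) and the second by $-u\le-\ln u$. With $B_ks_k=-t_kg_k$ and (3.2) we get, for a constant $K>0$,
$$\psi(B_{k+1})-\psi(B_k)\le L+\ln\frac{t_kp_k}{(1-\sigma)\|g_k\|^2}\le\ln(Kw_k)\le Kw_k-1 .$$
Summation gives $K\sum_{j<k}w_j\ge k-\psi(B_0)$, so
$$\Delta_k/\Delta_0=\prod_{j<k}(1-w_j)\le\exp\big((\psi(B_0)-k)/K\big).$$
The numbers $(\Delta_k/\Delta_0)^{1/k}$, $k\ge1$, are less than $1$, and so is their upper limit. Take their supremum as $q$ and apply Lemma 2.2. □

The method L-D-BFGS [1] builds $B_k$ from a symmetric positive definite $B_k^0$ by at most $m$ updates (3.8). Each update uses a stored step $s=s_j$ and $v=\phi y_j+(1-\phi)Bs_j$, with its own damping parameter $\phi\in(0,1]$.

**Corollary 3.5.** *Suppose that $B_k^0$ and $(B_k^0)^{-1}$ are uniformly bounded, and that every update satisfies $\langle v,s\rangle\ge c\langle s,Bs\rangle$ with a fixed $c>0$. Then Theorem 3.3 applies to L-D-BFGS.*

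*Proof.* As in [17], convexity of $(v,a)\mapsto\|v\|^2/a$ for $a>0$ and (2.2) give
$$\frac{\|v\|^2}{\langle v,s\rangle}\le\phi L+(1-\phi)\frac{\|Bs\|^2}{\langle s,Bs\rangle}.$$
(If $\langle y_j,s_j\rangle=0$, then $y_j=0$ and the bound is immediate.) By (3.9), each update raises $\psi$ by at most $L-\ln c$, so $\psi(B_k)\lesssim1$. Since $\psi(B_k)$ is the sum of the positive numbers $\mu-\ln\mu$ over the eigenvalues $\mu$ of $B_k$, these eigenvalues stay in a compact subset of $(0,\infty)$. □

### 3.2. Conjugate Gradient methods

When discussing a single step we drop the index $k$, mark the index $k+1$ by a plus sign, and write $\beta$ for $\beta_{k+1}$. CG_DESCENT uses
$$\beta^N=\frac{\langle g^+,y\rangle}{\langle d,y\rangle}-\lambda\frac{\|y\|^2\langle g^+,d\rangle}{\langle d,y\rangle^2},\qquad\lambda>\tfrac14. \tag{3.10}$$
The six classical parameters are the quotients in Table 3.1; see [8] for their origins.

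*Table 3.1. Numerators (rows) and denominators (columns).*

| | $\Vert g\Vert^2$ | $p$ | $\langle d,y\rangle$ |
|---|---|---|---|
| $\Vert g^+\Vert^2$ | $\beta^{FR}$ | $\beta^{CD}$ | $\beta^{DY}$ |
| $\langle g^+,y\rangle$ | $\beta^{PRP}$ | $\beta^{LS}$ | $\beta^{HS}$ |

The hybrids considered in [17] are
$$\beta^{DYCD}=\|g^+\|^2/\max\{\langle d,y\rangle,p\},\qquad\beta^{PRP+}=\max\{\beta^{PRP},0\},$$
$$\beta^{TS}=\max\{0,\min\{\beta^{PRP},\beta^{FR}\}\},\qquad\beta^{GN}=\max\{-\beta^{FR},\min\{\beta^{PRP},\beta^{FR}\}\}.$$
Nazareth's family divides a convex combination of the two numerators by a convex combination of $\|g\|^2$ and $\langle d,y\rangle$. We also consider arbitrary parameters with
$$|\beta|\lesssim\|g^+\|/\|g\|. \tag{3.11}$$

**Theorem 3.6.** *The directions (1.3) satisfy (3.5), and hence the conclusions of Lemma 3.2 hold, in each of the following cases:*

*(a) (LS2) with $\beta^N$, $\beta^{DY}$ or $\beta^{DYCD}$;*

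*(b) (LS4a) with any parameter named above, or any parameter satisfying (3.11);*

*(c) (LS1) with $\kappa\le1$ and $\beta\ge0$ satisfying (3.11);*

*(d) (LS1) with $\beta^{CD}$ or $\beta^{DYCD}$.*

*Proof.* At a restart, (3.5) holds with constants $1$. A cycle has only $r$ steps, so it suffices to carry (3.5) from one index to the next, allowing the constants to worsen.

By (3.4) and the induction hypothesis, $g^+$, $y$ and $d$ have norm $\lesssim\|g\|$. Both numerators in Table 3.1 thus have modulus $\lesssim\|g^+\|\|g\|$. Moreover $p\gtrsim\|g\|^2$, and in (a) and (b) also $\langle d,y\rangle\gtrsim\|g\|^2$. Hence (3.11) holds in all cases, including (3.10), and it gives $\|d^+\|\lesssim\|g^+\|$. It remains to show that
$$p^+=\|g^+\|^2-\beta\langle g^+,d\rangle\gtrsim\|g^+\|^2. \tag{3.12}$$

(a) Following [7, 8], put $u:=\langle g^+,d\rangle\,y/\langle d,y\rangle$. Then
$$\beta^N\langle g^+,d\rangle=\langle g^+,u\rangle-\lambda\|u\|^2\le\|g^+\|^2/(4\lambda).$$
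The other two parameters have the form $\|g^+\|^2/D$ with $\langle d,y\rangle\le D\lesssim\|g\|^2$. Since $\langle g^+,d\rangle\le D-p$, we get $p^+\ge\beta p\gtrsim\|g^+\|^2$; cf. [5].

(b) Here $\langle g^+,d\rangle=0$.

(c), (d) We have $\beta\ge0$ and $\langle g^+,d\rangle\le Lt\|d\|^2-p=(\kappa-1)p$. This settles $\kappa\le1$. For $\kappa>1$ in (d), the bound $\beta p\le\|g^+\|^2$ gives $p^+\ge(2-\kappa)\|g^+\|^2$. □

We turn to the superlinear rate. Call a line search (LS2) *increasingly accurate* if
$$|\langle g_{k+1},d_k\rangle|\le\epsilon_kp_k\qquad\text{with }\epsilon_k\to0. \tag{3.13}$$

For pairs $z=(g,d)$, symmetric matrices $A$ and real numbers $e$, consider the open set
$$U:=\{(z,A,e)\mid\langle g,d\rangle<0,\ \langle d,Ad\rangle>0,\ e<1\}.$$
On $U$ define $\Phi(z,A,e):=(g^+,d^+)$ by
$$y:=(e-1)\frac{\langle g,d\rangle}{\langle d,Ad\rangle}Ad,\qquad g^+:=g+y,\qquad d^+:=-g^++\beta^Nd, \tag{3.14}$$
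with $\beta^N$ from (3.10). The denominators $\langle d,Ad\rangle$ and $\langle d,y\rangle=(e-1)\langle g,d\rangle$ are positive, so $\Phi$ is smooth on $U$. It is also homogeneous:
$$\Phi(\mu z,A,e)=\mu\,\Phi(z,A,e)\qquad(\mu>0).$$

For $e=0$ we have $g^+\perp d$, hence $\beta^N=\beta^{HS}$ and $d^+\perp Ad$. This is a step of linear CG. The next lemma is its classical termination property [9], whose proof we include for completeness.

**Lemma 3.7.** *Let $A$ be symmetric with $\ell$ distinct nonzero eigenvalues, let $\tilde g_0$ lie in the range of $A$, and put $\tilde z_0:=(\tilde g_0,-\tilde g_0)$. If $\tilde z_{i+1}=(\tilde g_{i+1},\tilde d_{i+1}):=\Phi(\tilde z_i,A,0)$ is defined for $0\le i<\ell$, then $\tilde g_\ell=0$.*

*Proof.* The spaces $V_i:=\operatorname{span}\{\tilde g_j\mid j<i\}=\operatorname{span}\{\tilde d_j\mid j<i\}$ satisfy $AV_i\subset V_{i+1}$ by (3.14). Suppose that $\tilde g_i$ and $A\tilde d_i$ are orthogonal to $V_i$, as they are for $i=0$. Then $\tilde g_{i+1}$ is orthogonal to $V_i$ and to $\tilde d_i$, hence to $V_{i+1}\supset AV_i$. So $A\tilde d_{i+1}=-A\tilde g_{i+1}+\beta A\tilde d_i$ is orthogonal to $V_i$. It is also orthogonal to $\tilde d_i$, hence to $V_{i+1}$.

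By induction, $\tilde g_0,\dots,\tilde g_\ell$ are mutually orthogonal. They lie in the $A$-invariant space spanned by the at most $\ell$ eigencomponents of $\tilde g_0$. The first $\ell$ of them are nonzero by the definition of $U$, so the last one vanishes. □

**Theorem 3.8.** *Let $f$ be twice continuously differentiable with Hessian $H$. Run (1.3) with $\beta^N$ and an increasingly accurate line search, and let $\hat x$ and $q$ be the limit and the rate given by Theorem 3.6. Let $\ell$ be the number of distinct nonzero eigenvalues of $\hat H:=H(\hat x)$. Suppose that $r\ge\ell$, and fix an integer $h\ge\ell$. Let $E_k$ denote any one of $\|g_k\|$, $\operatorname{dist}(x_k,X_f)$ and $\|x_k-\hat x\|$. Then, as $k$ runs through the multiples of $r$:*

*(a) $E_{k+h}/E_k\to0$.*

*(b) If $H$ is Lipschitz-continuous and $\epsilon_j\lesssim\|g_j\|$ for all $j$, then $E_{k+h}\lesssim E_k^2$. In particular $E_{k+h}/E_k\lesssim q^{k/2}$.*

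*Proof.* **The iterates are generated by $\Phi$.** Put
$$z_j:=(g_j,d_j),\qquad A_j:=\int_0^1H(x_j+\tau s_j)\,d\tau,\qquad e_j:=-\frac{\langle g_{j+1},d_j\rangle}{p_j}.$$
Then $y_j=t_jA_jd_j$ and $t_j\langle d_j,A_jd_j\rangle=\langle d_j,y_j\rangle=(1-e_j)p_j$. Eliminating $t_j$ gives
$$z_{j+1}=\Phi(z_j,A_j,e_j), \tag{3.15}$$
except that a restart overwrites the second component.

**One Lipschitz estimate.** The points $(z_j/\|g_j\|,A_j,e_j)$ are bounded. They satisfy the inequalities defining $U$ with a uniform margin, because (3.5), (3.2) and $t_j\lesssim1$ give
$$p_j\gtrsim\|g_j\|^2,\qquad e_j\le\sigma,\qquad\langle d_j,A_jd_j\rangle=(1-e_j)p_j/t_j\gtrsim\|g_j\|^2 .$$
So they lie in a compact subset of $U$. For some $\rho>0$, the map $\Phi$ is therefore defined and uniformly Lipschitz on the closed balls of radius $\rho$ around them, in the norm $\|z\|+\|A\|+|e|$. Put
$$\delta_j(z):=\|z-z_j\|+\|g_j\|\big(\|A_j-\hat H\|+|e_j|\big).$$
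By homogeneity, whenever $\delta_j(z)\le\rho\|g_j\|$, the value $\Phi(z,\hat H,0)$ is defined and
$$\|\Phi(z,\hat H,0)-\Phi(z_j,A_j,e_j)\|\lesssim\delta_j(z). \tag{3.16}$$

**Comparison with linear CG.** By (3.7) there is a constant $R$ with $\|x_j-\hat x\|\le R\|g_k\|$ for all $j\ge k$. Define
$$\eta_k:=\max_{\|x-\hat x\|\le R\|g_k\|}\|H(x)-\hat H\|+\sup_{j\ge k}\epsilon_j ,$$
so that $\|A_j-\hat H\|+|e_j|\le\eta_k$ for $j\ge k$. Let $k$ be a multiple of $r$. We claim that
$$\|g_{k+i}\|\lesssim\eta_k\|g_k\|\quad\text{for some }i\in\{0,\dots,\ell\}. \tag{3.17}$$

Start the recursion of Lemma 3.7 with $A=\hat H$ and $\tilde g_0:=\hat H(x_k-\hat x)$. Since $g_k=\int_0^1H(\hat x+\tau(x_k-\hat x))(x_k-\hat x)\,d\tau$ and $d_k=-g_k$, the estimate
$$\|\tilde z_i-z_{k+i}\|\lesssim\eta_k\|g_k\| \tag{3.18}$$
holds for $i=0$. Suppose that it holds for some $i<\ell$. Then $\delta_{k+i}(\tilde z_i)\lesssim\eta_k\|g_k\|$ by (3.4), and there are two cases.

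- If $\delta_{k+i}(\tilde z_i)>\rho\|g_{k+i}\|$, then (3.17) holds and we stop.
- Otherwise $\tilde z_{i+1}$ is defined, and (3.15) and (3.16) give (3.18) for $i+1$. If $i+1=\ell=r$, we assert this only for the first components.

If we reach $i=\ell$, then $\tilde g_\ell=0$ by Lemma 3.7, and the first component of (3.18) is (3.17). At most $\ell$ steps are taken, so all constants are independent of $k$. This proves the claim.

By (3.17) and (3.4), $\|g_{k+h}\|\lesssim\eta_k\|g_k\|$. The three choices of $E_j$ are comparable, since
$$\|g_j\|\le L\operatorname{dist}(x_j,X_f)\le L\|x_j-\hat x\|\lesssim\|g_j\|.$$
Thus $E_{k+h}\lesssim\eta_kE_k$. Continuity of $H$ and (3.13) give $\eta_k\to0$, which proves (a). Under the assumptions of (b), $\eta_k\lesssim\|g_k\|\lesssim E_k\lesssim q^{k/2}$. □

**Remark 3.9.** Since $\ell\le\hat r:=\operatorname{rank}\hat H$, the choice $r\ge\hat r=h$ gives [17, Theorem 3.16]. There the accuracy condition replaces (3.2). This makes no difference, because (3.13) implies (3.2) once $\epsilon_k\le\sigma$, and we may begin at a later restart.

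Part (c) of that theorem asserts $r$-step quadratic convergence when the minimizer is unique, and our part (b) gives this without uniqueness. The display in part (c) of the preprint has a misprint: it bounds the *quotient* $E_{k+\hat r}/E_k$ by $\mathcal O(E_k^2)$, whereas its wording and proof concern $E_{k+\hat r}=\mathcal O(E_k^2)$. The printed bound fails for $f(x)=x^2/2$ with $r=1$, $x_0=\frac12$, $t_k=1-x_k$, $\epsilon_k=x_k$, $\alpha=\frac14$ and $\sigma=\frac12$, where $x_{k+1}=x_k^2$.

The extension to other CG parameters was left open in [17]. Our proof uses little about $\beta^N$.

**Corollary 3.10.** *Theorem 3.8 also holds*

*(a) for $\beta^{DY}$ and $\beta^{DYCD}$;*

*(b) for $\beta^{FR}$, $\beta^{CD}$, $\beta^{TS}$ and $\beta^{GN}$, provided all $d_k$ are descent directions;*

*(c) for $\beta^{PRP}$, $\beta^{PRP+}$, $\beta^{LS}$ and $\beta^{HS}$, provided $p_k\gtrsim\|g_k\|^2$.*

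*Proof.* With any of these parameters in (3.14), $\Phi$ is homogeneous and locally Lipschitz on $U$, which suffices for (3.16). In Lemma 3.7, the relations $\tilde g_{i+1}\perp\tilde g_i$ and $\langle\tilde g_i,\tilde d_i\rangle=-\|\tilde g_i\|^2$ are available before $\tilde d_{i+1}$ is used. They show that the two numerators in Table 3.1 agree, as do the three denominators. So each parameter equals $\beta^{HS}$ there, and the lemma remains valid.

It remains to check (3.5). In the induction of Theorem 3.6, only (3.12) needs attention. It was proved there for (a) and is assumed in (c). In (b) we have $|\beta|\lesssim\|g^+\|^2/\|g\|^2$, so $|\beta\langle g^+,d\rangle|\lesssim\epsilon_k\|g^+\|^2$. This gives (3.12) in all sufficiently late cycles, and the finitely many earlier steps affect only the constants. □

## 4. Conclusions

Restricted strong convexity enters the superlinear theorem only through the bounds (3.4), (3.5), $t_k\lesssim1$ and (3.7). The first three keep the normalized iterates in a compact subset of the domain of $\Phi$. The last allows the comparison run to start in the range of the limiting Hessian. Termination of linear CG then gives the superlinear and quadratic rates together. The question raised in [17] about the undamped L-BFGS method is not addressed by these arguments.
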